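# Necessity of the $n^{-1/4}$ Regression Rate for Efficient Residual Correlation Testing under Gaussian Additive Noise Models with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Gaussian additive noise model, the correlation of fitted residuals is known to be efficient when both regression functions are estimated at rate $o(n^{-1/4})$. This paper proves a converse for data with feedback, in which the covariates may depend on earlier observations in an essentially unrestricted way. Each regression function is a member of a fixed, uniformly bounded but otherwise arbitrary class, plus a linear term in one further covariate. We show that some estimator of the error correlation is efficient uniformly over this model if and only if both classes can be predicted one step ahead with minimax root mean squared error $o(n^{-1/4})$. The Pearson correlation of the prediction errors is then efficient. When the two classes coincide, the same condition characterizes the existence of a conditional independence test with oracle local power. For classes closed under shrinkage, the rate $O(n^{-1/4})$ characterizes root-$n$ estimability. No logarithmic factor is lost in these equivalences. A companion result treats bounded responses with unrestricted error laws and a common class, with feedback in only one scalar covariate. There the residual covariance is minimax within a factor of two, up to a term of order $n^{-1/2}$.

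## 1. Introduction

Let $X$ and $Y$ be real responses and let $Z$ be a covariate. The Gaussian additive noise model (GANM) states that
$$
X=m_x(Z)+\epsilon_x,\qquad Y=m_y(Z)+\epsilon_y, \tag{1}
$$
where the errors are bivariate Gaussian with correlation $\rho$ and are independent of $Z$. The responses are conditionally independent exactly when $\rho=0$. For independent observations, Tang, Ma and Li (2026) showed that the efficiency bound for $\rho$ is $(1-\rho^2)^2$. They also showed that the Pearson correlation of cross-fitted residuals attains it if both regressions are estimated at rate $o(n^{-1/4})$.

Similar conditions underlie the generalised covariance measure (Shah and Peters, 2020) and double machine learning (Chernozhukov et al., 2018). They say that accurate prediction suffices for efficient inference. With independent observations, accurate prediction is not necessary. For Hölder smoothness $\beta$ in dimension $d$, the rate $o(n^{-1/4})$ requires $\beta>d/2$, yet higher-order and undersmoothed estimators are efficient for $\beta>d/4$ (Robins et al., 2008; Newey and Robins, 2018; McClean et al., 2024).

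The existing lower bounds in favor of first-order methods hold over neighborhoods of a pilot estimate (Balakrishnan, Kennedy and Wasserman, 2023; Jin, Mackey and Syrgkanis, 2025), or in the worst case over classes with given error budgets (Gu, 2026; Hu and Simchi-Levi, 2026). They do not decide whether the rate can be relaxed for a given class. Klaassen (1987) gave a general necessary and sufficient condition for independent data, but it concerns estimation of the influence function rather than of the regression.

The application in Tang, Ma and Li (2026) suggests asking the question in a different setting. Their data are daily stock returns, and their covariates are market factors. Such covariates respond to earlier returns, and one of them, the VIX, is itself a forecast. This is the stochastic regression setting of Lai and Wei (1982). In linear models, feedback is known to bias least squares (Mikusheva and Sølvsten, 2024) and to make a single coefficient harder to estimate (Lin et al., 2023). For nonparametric time series, Shi and Shah (2026) prove validity of residual covariance tests under a product-rate condition, weak dependence and stability of the regressions.

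We show that under feedback the $n^{-1/4}$ condition is necessary as well as sufficient, separately for every bounded regression class. The model must allow one scalar covariate to enter linearly. Then no higher-order correction and no use of the structure of the class can achieve uniform efficiency where the residual correlation, with the best forecasts, cannot. To our knowledge, no class-by-class converse of this kind was available. One consequence is that an entropy bound at the Donsker exponent, the kind of assumption that sample splitting is used to avoid, becomes necessary.

The idea is to let the linear covariate be the Bayes forecast of the response. The data then have two explanations. In the first, the regression function is a random member of the class. In the second, it is the forecast, and the forecast error is part of the noise. Treating a Bayesian mixture as if it were the true law is familiar from forecast testing (Sandroni, 2003). The difficulty under the GANM is that the noise must be Gaussian with a constant covariance, whereas the posterior of an arbitrary class has no such form. We therefore display only those rounds in which the posterior variance has the critical size $n^{-1/2}$. We then prove that such rounds are plentiful whenever prediction is slow, using information inequalities in the manner of Yang and Barron (1999). The sufficiency part is a standard prequential construction (Dawid, 1984; Luedtke and van der Laan, 2016).

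Section 2 describes the model and the estimator. Section 3 develops the efficiency theory and gives examples. Section 4 treats non-Gaussian errors. The proofs are collected in the Supplementary Materials.

## 2. Model and Test Construction

### 2.1 Gaussian Additive Noise Model with Feedback

Let $\mathcal Z$ be a standard Borel space with a nonzero $\sigma$-finite measure $\mu$, such as $\mathbb R^d$ with Lebesgue measure. Let $\mathcal F_x$ and $\mathcal F_y$ be sets of measurable functions from $\mathcal Z$ to $[-1,1]$. Each contains the zero function and does not depend on $n$. We observe $O_t=(Z_t,U_t,X_t,Y_t)$ for $t=1,\dots,n$, where
$$
X_t=f_x(Z_t)+b_xU_t+\epsilon_{xt},\qquad Y_t=f_y(Z_t)+b_yU_t+\epsilon_{yt}, \tag{2}
$$
with $f_x\in\mathcal F_x$, $f_y\in\mathcal F_y$ and $b_x,b_y\in[-1,1]$. Write $m_{xt}$ and $m_{yt}$ for the two conditional means. Fix $\bar\sigma\ge2$ and $\bar\rho\in[3/4,1)$, and assume the following.

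**(A1)** The vector $\epsilon_t=(\epsilon_{xt},\epsilon_{yt})^\top$ is $N(0,\Sigma)$ and is independent of $(O_1,\dots,O_{t-1},Z_t,U_t)$. Its standard deviations lie in $[1/\bar\sigma,\bar\sigma]$, and its correlation satisfies $|\rho|\le\bar\rho$.

**(A2)** The covariate $U_t$ lies in $[-1,1]$. The conditional law of $Z_t$ given $O_1,\dots,O_{t-1}$ is absolutely continuous with respect to $\mu$.

We call the conditional laws of $(Z_t,U_t)$ given the past the *design*. The design is an unknown nuisance parameter, and any design may be paired with any regression functions. Let $\mathcal P_n$ be the resulting set of laws. The responses $X_t$ and $Y_t$ are independent given the current covariates and the past exactly when $\rho=0$.

### 2.2 Residual Correlation Estimator

The errors are independent and identically distributed under (A1). Hence the oracle correlation
$$
\widehat\rho_{\rm orc}=\frac{\sum_t\epsilon_{xt}\epsilon_{yt}}{(\sum_t\epsilon_{xt}^2)^{1/2}(\sum_t\epsilon_{yt}^2)^{1/2}}
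$$
has the same distribution as it does without feedback.

Let $\widehat m_{xt}$ and $\widehat m_{yt}$ be forecasts computed from $O_1,\dots,O_{t-1},Z_t,U_t$, possibly with external randomization. With $\widehat\epsilon_{xt}=X_t-\widehat m_{xt}$ and $\widehat\epsilon_{yt}=Y_t-\widehat m_{yt}$, the residual correlation estimator is
$$
\widehat\rho=\frac{\sum_t\widehat\epsilon_{xt}\widehat\epsilon_{yt}}{(\sum_t\widehat\epsilon_{xt}^2)^{1/2}(\sum_t\widehat\epsilon_{yt}^2)^{1/2}}. \tag{3}
$$
At level $\alpha\in(0,1)$, the associated test rejects when $n^{1/2}|\widehat\rho|>z$, where $z=\Phi^{-1}(1-\alpha/2)$.

### 2.3 Prediction Risk

For a class $\mathcal F$, consider the single regression
$$
W_t=f(Z_t)+\bar\sigma e_t,\qquad f\in\mathcal F. \tag{4}
$$
Here $e_t\sim N(0,1)$ is independent of $Z_t$ and of the past. The conditional law of $Z_t$ given the past is any law absolutely continuous with respect to $\mu$. A forecaster assigns a value $\widehat f_t\in[-1,1]$ to $(Z_1,W_1,\dots,Z_{t-1},W_{t-1},Z_t)$. Define
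$$
R_n(\mathcal F)=\inf_{\widehat f}\ \sup_{f,\ \rm design}\ \sum_{t=1}^nE\{\widehat f_t-f(Z_t)\}^2. \tag{5}
$$
The condition $R_n(\mathcal F)=o(n^{1/2})$ says that the root mean squared prediction error over the $n$ rounds can be made $o(n^{-1/4})$. It is the sequential, uniform form of the condition of Tang, Ma and Li (2026).

## 3. Semiparametric Efficiency Theory

### 3.1 Efficient Estimators and Tests

We call an estimator $\widetilde\rho$ *efficient* if
$$
\sup_{P\in\mathcal P_n}\ \sup_{s\in\mathbb R}\left|P\left\{\frac{n^{1/2}(\widetilde\rho-\rho)}{1-\rho^2}\le s\right\}-\Phi(s)\right|\to0 .
$$
We call a sequence of tests $\varphi_n$ *efficient* if, for some $h>0$,
$$
\limsup_n\sup_{P\in\mathcal P_n:\,\rho=0}E_P\varphi_n\le\alpha,\qquad
\liminf_n\inf_{P\in\mathcal P_n:\,|\rho|=hn^{-1/2}}E_P\varphi_n\ge\Phi(h-z)+\Phi(-h-z).
$$
The oracle correlation and its test satisfy these definitions. The next proposition bounds the cost of replacing the errors by prediction errors.

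**Proposition 1.** *Let $r_n=R_n(\mathcal F_x)+R_n(\mathcal F_y)+\log n$. There are forecasts and a constant $C$, depending only on $\bar\sigma$, such that for $n\ge2$*
$$
\sup_{P\in\mathcal P_n}\sum_{t=1}^nE\{(\widehat m_{xt}-m_{xt})^2+(\widehat m_{yt}-m_{yt})^2\}\le Cr_n .
$$
*If $r_n=o(n)$, then $\widehat\rho-\widehat\rho_{\rm orc}=O_p(r_n/n)$ uniformly over $\mathcal P_n$.*

### 3.2 Counting Posterior Variances

The link from inference back to prediction is a count of the rounds in which a posterior variance has a prescribed size.

An *experiment* for $\mathcal F$ consists of a random function $f$ with finitely many possible values in $\mathcal F$, together with a finite history $A_1,G_1,\dots,A_T,G_T$. Each $A_t$ is a random element of a standard Borel space. It contains a point $Z_t\in\mathcal Z$ and may contain any side information about $f$. Put $\mathcal H_t=\sigma(A_1,G_1,\dots,G_{t-1},A_t)$. We require that
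$$
G_t=f(Z_t)+\xi_t,\qquad \xi_t\sim N(0,1/2)\ \text{ independent of }(f,\mathcal H_t).
$$
We also require that the conditional law of $Z_t$ given $f,A_1,G_1,\dots,G_{t-1}$ be absolutely continuous with respect to $\mu$.

Let $v_t={\rm var}\{f(Z_t)\mid\mathcal H_t\}$. For an interval $J$, let $N(J)$ be the number of rounds with $v_t\in J$. Let $w(J)$ be the supremum of $EN(J)$ over all experiments of all lengths, and define
$$
K(\mathcal F)=\limsup_{\tau\downarrow0}\ \tau^2\,w\{(\tau/2,\tau]\}\in[0,\infty]. \tag{6}
$$
The normalization reflects that $\tau^{-2}$ is the sample size at which a hidden variance $\tau$ is comparable to the standard error of $\widehat\rho_{\rm orc}$.

If such rounds are scarce, then accurate prediction is possible.

**Proposition 2.** *For a constant $C$ depending only on $\bar\sigma$,*
$$
\limsup_n n^{-1/2}R_n(\mathcal F)\le C\,K(\mathcal F)^{1/2}.
$$

If they are plentiful, then they can be concealed in the noise. We say that $\mathcal F$ is *closed under shrinkage* if $af\in\mathcal F$ whenever $f\in\mathcal F$ and $0\le a\le1$.

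**Proposition 3.** *(i) If $K(\mathcal F_x)>0$, then no estimator is efficient. If in addition $\mathcal F_y=\mathcal F_x$, then no test is efficient.*

*(ii) Suppose that $\mathcal F_x$ is closed under shrinkage and $K(\mathcal F_x)=\infty$. Let $h,\eta>0$. For infinitely many $n$, there are a finite mixture $\bar P$ of laws in $\mathcal P_n$ with a common correlation $\rho_1$, and a law $Q\in\mathcal P_n$ with correlation $\rho_2$, such that*
$$
|\rho_1-\rho_2|\ge hn^{-1/2},\qquad {\rm TV}(\bar P,Q)\le\eta .
$$
*If $\mathcal F_y=\mathcal F_x$, one can take $\rho_1=0<\rho_2$.*

*Both parts also hold with $x$ and $y$ interchanged.*

### 3.3 Necessary and Sufficient Conditions

**Theorem 1.** *Under model (2) with (A1) and (A2), the following are equivalent.*

*(a) $R_n(\mathcal F_x)=o(n^{1/2})$ and $R_n(\mathcal F_y)=o(n^{1/2})$.*

*(b) For some forecasts, $n^{1/2}(\widehat\rho-\widehat\rho_{\rm orc})\to0$ in probability, uniformly over $\mathcal P_n$.*

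*(c) An efficient estimator of $\rho$ exists.*

*If $\mathcal F_x=\mathcal F_y$, these are also equivalent to:*

*(d) An efficient test of $\rho=0$ exists.*

The estimator in (c) and the test in (d) are arbitrary procedures, which may be tailored to the classes. No convexity, smoothness or entropy assumption is made.

Weakening the goal from efficiency to the parametric rate changes the condition only from $o$ to $O$.

**Theorem 2.** *Under model (2) with (A1) and (A2), suppose that both classes are closed under shrinkage. There is an estimator with $\widetilde\rho-\rho=O_p(n^{-1/2})$ uniformly over $\mathcal P_n$ if and only if*
$$
R_n(\mathcal F_x)+R_n(\mathcal F_y)=O(n^{1/2}),
$$
*and in that case (3) is such an estimator for suitable forecasts. If this condition fails and $\mathcal F_x=\mathcal F_y$, then for every $h>0$ and all tests $\varphi_n$,*
$$
\limsup_n\Big\{\sup_{\rho=0}E_P\varphi_n+\sup_{\rho\ge hn^{-1/2}}E_P(1-\varphi_n)\Big\}\ge1 .
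$$

**Remark 1 (Scope).** The converses use feedback and the linear covariate, although only through the regression functions $f(z)$ and $u$. Without feedback they are false, by the results for Hölder classes cited in Section 1. We do not characterize efficiency when the linear covariate is absent. For testing alone with two different classes, we claim only that (a) is sufficient. We also do not determine the minimax rate in the Gaussian model when it is slower than $n^{-1/2}$.

### 3.4 Entropy Conditions and Examples

Let $N_\infty(\delta)$ be the covering number of $\mathcal F$ in the supremum norm. Let $M(\delta,\nu)$ be its packing number in $L_2(\nu)$, for a probability measure $\nu\ll\mu$.

**Corollary 1.** *Consider model (2) with (A1), (A2) and $\mathcal F_x=\mathcal F_y=\mathcal F$.*

*(i) If $\log N_\infty(\delta)=o(\delta^{-2})$, then efficient estimators and tests exist.*

*(ii) If an efficient estimator or test exists, then $\sup_\nu\log M(\delta,\nu)=o(\delta^{-2})$.*

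*(iii) Fix $\nu$ and $c,C>0$. Suppose that, along a sequence $\delta\to0$, the class contains at least $\exp(c\delta^{-2})$ functions that are $\delta$-separated in $L_2(\nu)$ and lie within $C\delta$ of a common function in the supremum norm. Then no estimator or test is efficient. This remains true in the submodel where $Z_t\sim\nu$ is independent of the past and $U_t$ is a deterministic function of $Z_t$ and the earlier observations.*

Part (iii) shows that, for regular classes, feedback through the single covariate $U_t$ is already enough.

**Example 1 (Hölder classes).** Let $\mathcal F$ be the unit Hölder ball of smoothness $\beta$ on $[0,1]^d$, with Lebesgue measure. Then $\log N_\infty(\delta)\asymp\delta^{-d/\beta}$. The usual packing by disjoint bumps has the same order and satisfies the supremum bound in (iii). Efficient procedures therefore exist exactly when $\beta>d/2$.

**Example 2 (Trees).** Suppose that $\mathcal F$ contains the stumps $1(z\le\theta)$, $\theta\in[0,1]$, with Lebesgue measure on $[0,1]$. Let $\theta$ be the left endpoint of a uniformly chosen level-$n$ interval of the Cantor construction. Draw $Z_t$ uniformly from the middle third of the level-$(t-1)$ interval containing $\theta$. Given $Z_t$ and the past, $f(Z_t)$ is a fair coin, so $R_n(\mathcal F)\ge n/4$. This is the bisection argument of online learning (Littlestone, 1988). By Theorem 1, a common class containing these stumps admits no efficient test, although stumps have VC dimension one.

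## 4. Errors with Unrestricted Distributions

When the error law may depend on the past, the forecast error can be absorbed into the noise exactly. This gives a nonasymptotic result at every rate, with feedback in only one covariate.

Fix a law $\nu$ on $\mathcal Z$ and a class $\mathcal F$ of measurable functions into $[-1,1]$. Let $Z_t\sim\nu$ be independent of the past. Let $U_t\in[-1,1]$ depend arbitrarily on $Z_t$ and the past. Suppose that $X_t,Y_t\in[-1,1]$, and that their conditional means given $Z_t$, $U_t$ and the past are $m_x(Z_t,U_t)$ and $m_y(Z_t,U_t)$. Each of $m_x$ and $m_y$ is either a function $f(z)$ in $\mathcal F$ or the function $u$. The target is
$$
\psi=\frac1n\sum_{t=1}^n{\rm cov}(X_t,Y_t\mid O_1,\dots,O_{t-1},Z_t,U_t).
$$
Let $\mathcal E_n$ be the minimax mean absolute error for $\psi$. Define $R_n^\nu(\mathcal F)$ as in (5), but for independent pairs $(Z_t,W_t)$ with $Z_t\sim\nu$, $W_t\in\{-1,1\}$ and $E(W_t\mid Z_t)=f(Z_t)$. This is an ordinary cumulative regression risk, with no feedback.

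**Theorem 3.** *In this model, there is a universal constant $c>0$ such that for every $\mathcal F$, $\nu$ and $n$,*
$$
\max\left\{\frac{R^\nu_n(\mathcal F)}{2n},\ \frac{c}{n^{1/2}}\right\}\le\mathcal E_n\le\frac{R_n^\nu(\mathcal F)}{n}+\frac{10}{n^{1/2}} .
$$
*The upper bound is attained by the residual covariance $n^{-1}\sum_t\widehat\epsilon_{xt}\widehat\epsilon_{yt}$ with suitable forecasts.*

## Supplementary Materials

### S.1 Auxiliary Lemmas

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences.

**Lemma S.1.** *The infimum in (5) is attained, and*
$$
R_n(\mathcal F)=\sup\sum_{t=1}^nE\,{\rm var}\{f(Z_t)\mid Z_1,W_1,\dots,W_{t-1},Z_t\}.
$$
*The supremum is over joint laws in which $f$ has finitely many values and, given $f$, the data follow (4) with some design. The analogous statement holds for $R_n^\nu(\mathcal F)$.*

*Proof.* All admissible laws of $(Z_1,W_1,\dots,Z_t)$ are dominated by a single probability measure $\lambda_t$. The forecasters form a convex, weakly compact subset of $\bigoplus_tL_2(\lambda_t)$. On this uniformly bounded set, the risk under a given law is convex and norm continuous, hence weakly lower semicontinuous. The risk is also affine in finite mixtures of laws.

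We use the minimax theorem of Fan (1953) in the following form. For a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument, the minimum and supremum can be interchanged. Under a finite mixture, the minimizing forecaster is the posterior mean, whose risk is the displayed sum. ∎

The second lemma is a standard aggregation bound; compare Yang (2004).

**Lemma S.2.** *Let $V_t=m_t+e_t$. Suppose that $m_t$ and the forecasts $m_t^{(1)},\dots,m_t^{(L)}$ lie in $[-2,2]$ and are determined before $e_t$, and that $e_t$ is conditionally $N(0,\sigma^2)$ with $\sigma\le\bar\sigma$. There is a combined forecast $\widehat m_t$, not depending on $\sigma$, with*
$$
\sum_tE(\widehat m_t-m_t)^2\le C\Big\{\min_j\sum_tE(m^{(j)}_t-m_t)^2+\log L\Big\}.
$$

*Proof.* Let $\lambda=1/(4\bar\sigma^2)$. Define $\widehat m_t=\sum_jp_{jt}m_t^{(j)}$, with probability weights $p_{jt}\propto\exp\{-\lambda\sum_{s<t}(V_s-m_s^{(j)})^2\}$. Put $d_{jt}=m_t^{(j)}-m_t$ and
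$$
D_t=\sum_j\exp\Big\{-\lambda\sum_{s\le t}(d_{js}^2-2d_{js}e_s)\Big\}.
$$
Conditionally on everything determined before $e_t$,
$$
E(D_t/D_{t-1})\le\sum_jp_{jt}e^{-\lambda d_{jt}^2/2}\le1-c\sum_jp_{jt}d_{jt}^2\le1-c(\widehat m_t-m_t)^2 .
$$
Jensen's inequality gives $E\log D_n\le\log L-c\sum_tE(\widehat m_t-m_t)^2$. Retaining one summand of $D_n$ gives $E\log D_n\ge-\lambda\sum_tEd_{jt}^2$. ∎

Let $\Sigma_0$ have unit variances and correlation $\rho_0=2^{-1/2}$. At $\Sigma_0$, the influence function of the correlation is
$$
\phi(\epsilon)=\epsilon_x\epsilon_y-\rho_0(\epsilon_x^2+\epsilon_y^2)/2,
$$
with mean zero and variance $1/4$. Put $T_n=n^{-1/2}\sum_t\phi(\epsilon_t)$ and $S_n=n^{-1/2}\sum_t\epsilon_{xt}\epsilon_{yt}$.

**Lemma S.3.** *(i) If $\widetilde\rho$ is efficient, then $n^{1/2}(\widetilde\rho-\rho_0)-T_n\to0$ in probability, uniformly over laws with $\Sigma=\Sigma_0$.*

*(ii) If $\varphi_n$ is efficient, then $E|\varphi_n-1(|S_n|>z)|\to0$ uniformly over laws with $\Sigma=I$.*

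*Proof.* We first record a stability form of the Neyman–Pearson lemma. Suppose that likelihood ratios $L_n$ have an atomless limiting law under the null. Let $\varphi_n^*=1(L_n>c_n)$ with $c_n\to c>0$. If $\varphi_n$ has asymptotically no larger size and no smaller power than $\varphi_n^*$, then
$$
E\{|\varphi_n^*-\varphi_n|\,|L_n-c_n|\}=E\{(\varphi_n^*-\varphi_n)L_n\}-c_nE(\varphi_n^*-\varphi_n)\le o(1).
$$
It follows that $E|\varphi_n^*-\varphi_n|\to0$.

Now take an arbitrary sequence of laws with the stated $\Sigma$. Changing $\Sigma$ while retaining the regression functions and the design gives a likelihood ratio that involves only the errors.

For (i), tilt the law of each error vector by $\exp\{4n^{-1/2}\phi(\epsilon)\}$. For large $n$ the tilted law is Gaussian, satisfies (A1), and has correlation $\rho_0+n^{-1/2}+O(n^{-1})$. The likelihood ratio is $\{1+o(1)\}\exp(4T_n-2)$, with a deterministic $o(1)$. Both $T_n$ and $n^{1/2}(\widetilde\rho-\rho_0)$ converge to $N(0,1/4)$ under the original law and to $N(1,1/4)$ under the tilted law. For each $s$, the indicators that these two statistics exceed $s$ therefore agree with probability tending to one. Both statistics are tight, so their difference tends to zero.

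For (ii), tilt by $\exp(\pm hn^{-1/2}\epsilon_x\epsilon_y)$. The resulting correlations are exactly $\pm hn^{-1/2}$. The equal mixture of the two alternatives has likelihood ratio $(1-h^2/n)^{n/2}\cosh(hS_n)$. The test $1(|S_n|>z)$ is a likelihood ratio test with limiting size $\alpha$ and limiting power $\Phi(h-z)+\Phi(-h-z)$, so the first paragraph applies. ∎

### S.2 Proofs of the Propositions

**Proof of Proposition 1.** Take a grid of mesh $n^{-2}$ for $(b,s)\in[-1,1]\times[0,\bar\sigma^2]$. For each grid point, run a minimax forecaster for $\mathcal F_x$ on the responses
$$
W_t=X_t-bU_t+(\bar\sigma^2-s)^{1/2}e_t',
$$
where the $e_t'$ are auxiliary independent standard normal variables. Use $\widehat f_t+bU_t$ as a forecast of $X_t$.

Consider the grid point nearest to $(b_x,\sigma_x^2)$. The conditional law of $W_t$ is within total variation $Cn^{-2}$ of $N\{f_x(Z_t),\bar\sigma^2\}$. Replace it by that law, and keep the conditional laws of $Z_t$ given the earlier pairs $(Z,W)$. This changes the joint law by at most $C/n$ and produces a law allowed in (4). The cumulative squared error of $\widehat f_t$ is at most $4n$, so this grid point has cumulative risk at most $2R_n(\mathcal F_x)+C$. Lemma S.2, applied to the $O(n^4)$ grid points, pro the first assertion for $X$. The argument for $Y$ is the same.

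Put $d_{xt}=\widehat m_{xt}-m_{xt}$ and $d_{yt}=\widehat m_{yt}-m_{yt}$. Then
$$
\sum_t(\widehat\epsilon_{xt}\widehat\epsilon_{yt}-\epsilon_{xt}\epsilon_{yt})=\sum_td_{xt}d_{yt}-\sum_td_{xt}\epsilon_{yt}-\sum_td_{yt}\epsilon_{xt}.
$$
The first sum on the right has mean absolute value at most $Cr_n$. The other two are martingales with variance at most $Cr_n$. The same bounds apply to the two sums of squares. The correlation is locally Lipschitz in the three second moments when the variances are bounded away from zero, which gives the second assertion. ∎

**Proof of Proposition 2.** We may assume $K(\mathcal F)<\infty$. Fix $K'>K(\mathcal F)$ and choose $\tau_*\in(0,1)$ such that
$$
w\{(\tau/2,\tau]\}\le K'\tau^{-2}\qquad(0<\tau\le\tau_*). \tag{S.1}
$$
Take any joint law from Lemma S.1, and let $\mathcal O_t=\sigma(Z_1,W_1,\dots,W_{t-1},Z_t)$. We add observations to this process, bound the posterior variances of the augmented process by (S.1), and then remove the additions.

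*Step 1: adding observations.* Between $Z_t$ and $W_t$, insert *probes* of the form $f(Z_t)+N(0,1/2)$, with fresh independent noise. The original process ignores the probes. Let $\bar v_t$ be the posterior variance of $f(Z_t)$, given the augmented history, just before the first probe of round $t$. Call the round *high* if $\bar v_t>\tau_*$. Take $k=1+\lceil2/\tau_*\rceil$ probes in a high round and one probe otherwise.

In each round, designate the first probe that is preceded by a posterior variance at most $\tau_*$. If there is none, designate the last probe. Regard the designated probes as the variables $G_t$, and place everything observed between consecutive designated probes in $A_t$. This is an experiment in the sense of Section 3.2.

*Step 2: high rounds.* Condition on the history at the start of a high round. The average of its first $k-1$ probes has mean squared error $1/\{2(k-1)\}\le\tau_*/4$. By Markov's inequality, with probability at least $3/4$ the posterior variance before the last probe is at most $\tau_*$. Choose $B=B(k)$ so that, with probability at least $3/4$, all $k$ probes have absolute value at most $B$.

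A probe with value $g$ has likelihood proportional to $\exp(2gy-y^2)$ at $f(Z_t)=y\in[-1,1]$. If $|g|\le B$, it multiplies every posterior weight by at least $e^{-4B-1}$. It therefore multiplies the posterior variance by at least the same factor. Consequently, with conditional probability at least $1/2$, the designated probe has its preceding variance in
$$
J_*=(\tau_*e^{-4B-1},\tau_*].
$$
The expected number of high rounds is thus at most $2w(J_*)$. This is finite by (S.1) and does not depend on $n$ or on the joint law.

*Step 3: the other rounds.* In these rounds, $\bar v_t$ is the variance preceding the designated probe. Put $\tau_j=2^{-j}\tau_*$ and $\tau_\circ=(K'/n)^{1/2}$. By (S.1),
$$
E\sum_{t\text{ not high}}\bar v_t\le n\tau_\circ+\sum_{j\ge0:\ \tau_j>\tau_\circ}K'/\tau_j\le3(K'n)^{1/2}. \tag{S.2}
$$

*Step 4: removing the probes.* All mutual informations below are finite, because $f$ has finitely many values.

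Given $\mathcal O_t$, the variable $W_t$ is sub-Gaussian with variance proxy $\bar\sigma^2+1$. By the variational formula for relative entropy, any law whose mean differs from this predictive mean by $\Delta$ has relative entropy at least $\Delta^2/\{2(\bar\sigma^2+1)\}$ from the predictive law. Applying this to $N\{f(Z_t),\bar\sigma^2\}$ and averaging gives
$$
E\,{\rm var}\{f(Z_t)\mid\mathcal O_t\}\le2(\bar\sigma^2+1)\,I(f;W_t\mid\mathcal O_t). \tag{S.3}
$$

Given $f$ and the original past, $Z_t$ is independent of the earlier probes. Hence
$$
I(f;Z_t\mid\text{augmented past})\le I(f;Z_t\mid\text{original past}).
$$
The whole augmented history carries at least as much information about $f$ as the original history. Expand both informations by the chain rule and use the preceding inequality. This shows that $\sum_tI(f;W_t\mid\mathcal O_t)$ is at most the sum of the conditional informations carried by the probes and the $W_t$ in the augmented process.

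An observation with Gaussian noise variance $s^2$ and preceding posterior variance $v$ carries at most $v/(2s^2)$ nats. A high round therefore contributes at most $k+1$. Any other round contributes at most $2\bar v_t$ in conditional expectation, since a probe can only decrease the expected posterior variance. Together with Step 2, (S.2) and (S.3), this yields
$$
\sum_tE\,{\rm var}\{f(Z_t)\mid\mathcal O_t\}\le2(\bar\sigma^2+1)\{2(k+1)w(J_*)+6(K'n)^{1/2}\}.
$$
By Lemma S.1, the same bound holds for $R_n(\mathcal F)$. Let $n\to\infty$ and then $K'\downarrow K(\mathcal F)$. ∎

**Proof of Proposition 3.** For an interval $J$, let $w_T\le T$ be the supremum of $EN(J)$ over experiments with at most $T$ rounds. Then $w_T\uparrow w(J)$. Conditionally on the history through its $n$th counted round, the remainder of an experiment is again an experiment. Every experiment with at most $T$ rounds therefore satisfies
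$$
EN\le E\min(N,n)+P(N\ge n)\,w_T,\qquad N=N(J). \tag{S.4}
$$

*Part (i), Step 1: selecting rounds.* Since $K(\mathcal F_x)>0$, there are $\kappa>0$ and a sequence $\tau\to0$ with the following property. For $n=\lceil\tau^{-2}\rceil$ and $J=(\tau/2,\tau]$, we have $w_T\ge\kappa n$ for some $T$. Choose an experiment with $EN\ge w_T/2$. By (S.4) and $P(N\ge n)\le E\min(N,n)/n$,
$$
E\min(N,n)\ge\frac{w_T/2}{1+w_T/n}\ge\frac{\kappa n}{2(1+\kappa)} .
$$

*Display* the first $n$ rounds with $v_t\in J$. If there are fewer than $n$, disclose $f$ at the end of the experiment and append enough displayed rounds, drawing their covariates from a fixed law absolutely continuous with respect to $\mu$. These padding rounds have $v_t=0$. Whether a round is displayed is determined by $\mathcal H_t$. Reindexing the displayed rounds by $i=1,\dots,n$, we have
$$
v_i\le Cn^{-1/2}\ \text{ for all }i,\qquad E\sum_iv_i\ge cn^{1/2}. \tag{S.5}
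$$
The rest of part (i) uses only (S.5).

*Step 2: two explanations of the displayed data.* Let $U_i$ be the posterior mean of $f(Z_i)$ just before $G_i$, and put $\Delta_i=f(Z_i)-U_i$. Let $B_i$ be independent $N(0,1/2)$ variables, independent of the experiment. Define the responses in one of two ways:
$$
\text{(E)}\quad X_i=G_i+B_i,\ \ Y_i=2^{1/2}B_i;\qquad\qquad
\text{(T)}\quad X_i=G_i+B_i,\ \ Y_i=G_i-B_i .
$$
We use (E) for estimation, and (T) for testing when the classes coincide. Let $\bar P$ be the law of this construction.

Given $f$, the displayed data have a law in $\mathcal P_n$ with $b_x=b_y=0$. Under (E), $(f_x,f_y)=(f,0)$ and $\Sigma=\Sigma_0$. Under (T), $(f_x,f_y)=(f,f)$ and $\Sigma=I$. Condition (A1) holds because each displayed pair $(\xi_i,B_i)$ is independent of $f$ and of everything generated earlier. Condition (A2) is preserved by selection and by mixing over the undisplayed history.

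Next define $Q$ by generating the history with the same successive conditional laws as under $\bar P$, with $f$ integrated out, except for one change. In a displayed round, draw $G_i$ from $N(U_i,1/2)$. Both versions of this conditional law have positive densities, so the two laws of the history are equivalent. Under $Q$, the displayed data have a law in $\mathcal P_n$ with $f_x=f_y=0$ and the same $\Sigma$ as before. The slopes $(b_x,b_y)$ are $(1,0)$ under (E) and $(1,1)$ under (T).

*Step 3: contiguity.* The likelihood ratio $d\bar P/dQ$ of the histories is a product over the displayed rounds. The conditional second moment under $Q$ of the $i$th factor is $E\exp(2\Delta\Delta')$, where $\Delta$ and $\Delta'$ are independent draws from the posterior law of $\Delta_i$. These draws have mean zero, variance $v_i$ and absolute value at most 2. The second moment is therefore at most $1+Cv_i^2$, and (S.5) gives
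$$
E_Q(d\bar P/dQ)^2\le(1+C/n)^n\le e^C .
$$
By the Cauchy–Schwarz inequality, any statistic that tends to zero in $Q$-probability also does so in $\bar P$-probability.

*Step 4: a difference that cannot vanish.* Put
$$
S_\xi=n^{-1/2}\sum_i(\xi_i^2-\tfrac12),\qquad S_G=n^{-1/2}\sum_i\{(G_i-U_i)^2-\tfrac12\}.
$$
Under $\bar P$, the $i$th summand of $S_G$ has conditional mean $v_i$ and bounded conditional variance. By (S.5), both $S_\xi$ and $S_G$ are bounded in $L_2$, and
$$
E(S_G-S_\xi)=n^{-1/2}E\sum_iv_i\ge c .
$$
Hence $S_G-S_\xi$ does not tend to zero in $\bar P$-probability.

*Step 5: estimators.* Under (E), direct substitution gives
$$
\phi(\xi+B,\,2^{1/2}B)=2^{-3/2}(B^2+2\xi B-\xi^2).
$$
Suppose that $\widetilde\rho$ is efficient. Lemma S.3(i), applied uniformly to the components of $\bar P$, expands $n^{1/2}(\widetilde\rho-\rho_0)$ as the normalized sum of these terms. Applied to $Q$, it gives the same expansion with $\xi_i$ replaced by $G_i-U_i=\xi_i+\Delta_i$. By Step 3, the second expansion also holds under $\bar P$. Subtracting,
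$$
S_G-S_\xi=2n^{-1/2}\sum_i\Delta_iB_i+o_p(1).
$$
The first term on the right has second moment $2n^{-1}E\sum_iv_i\to0$. This contradicts Step 4.

*Step 6: tests.* Under (T), put $S_B=n^{-1/2}\sum_i(B_i^2-1/2)$. The oracle statistic $S_n$ equals $S_\xi-S_B$ for the components of $\bar P$, and $S_G-S_B$ for $Q$. Suppose that $\varphi_n$ is efficient. Lemma S.3(ii) and Step 3 imply
$$
\bar P\{1(|S_\xi-S_B|>z)\ne1(|S_G-S_B|>z)\}\to0. \tag{S.6}
$$
The variable $S_B$ is independent of $(S_\xi,S_G)$ and converges in law to $N(0,1/2)$.

By Step 4, there are $\delta,M>0$ such that, along a subsequence, the event
$$
|S_G-S_\xi|\ge\delta,\qquad |S_G|\le M,\qquad |S_\xi|\le M
$$
has probability bounded away from zero. On this event, the indicators in (S.6) differ for all values of $S_B$ in some interval of length $\min(\delta,2z)$ inside $[-M-z,M+z]$. This contradicts (S.6) and proves part (i).

*Part (ii).* Fix $a,\delta\in(0,1)$, to be chosen small. Each interval $(\tau'/2,\tau']$ is covered by $\lceil1/\delta\rceil$ intervals $(\tau,(1+\delta)\tau]$ with $\tau\in[\tau'/2,\tau']$. Since $w$ is subadditive and $K(\mathcal F_x)=\infty$, there is a sequence $\tau\to0$ along which
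$$
\tau^2w(J)\to\infty,\qquad J=(\tau,(1+\delta)\tau].
$$
Put $\gamma=a^2\tau$ and $n=\lceil16h^2/\gamma^2\rceil$. Then $w(J)/n\to\infty$. For small $\tau$, choose $T$ with $w_T\ge4n/\eta$ and an experiment with $EN\ge(1-\eta/4)w_T$. By (S.4), $P(N<n)\le\eta/2$.

Select and pad the rounds as before. In each displayed round, insert into the history, immediately before $G_i$, the variable
$$
G_i^a=aG_i+(1-a^2)^{1/2}\xi_i',
$$
where $\xi_i'\sim N(0,1/2)$ is fresh. It equals $af(Z_i)$ plus $N(0,1/2)$ noise. Once $G_i$ is known it carries no further information, so the later posterior variances are unchanged.

Let $U_i$ now be the posterior mean of $af(Z_i)$ just before $G_i^a$. Use $G_i^a$ in place of $G_i$ in (E) or (T). Since $af\in\mathcal F_x$, the resulting law $\bar P$ is a finite mixture of laws in $\mathcal P_n$. Its correlation is $\rho_0$ under (E) and zero under (T).

Define $Q$ as in Step 2, now replacing only the conditional law of $G_i^a$, by $N(U_i,1/2+\gamma)$. For small $\tau$, the displayed data again have a law in $\mathcal P_n$. Its correlation is $\rho_0(1+\gamma)^{-1/2}$ under (E) and $\gamma/(1+\gamma)$ under (T). In either case it differs from the correlation under $\bar P$ by at least $\gamma/4\ge hn^{-1/2}$.

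It remains to bound the distance. Consider a displayed round that is not padding. Let $p$ and $q$ be the conditional densities of $G_i^a-U_i$ under $\bar P$ and $Q$, and let $g$ be the $N(0,1/2)$ density. Then $p$ and $q$ are location mixtures of $g$. Their mixing variables are $a\Delta$, where $\Delta$ is the centered posterior value of $f(Z_i)$, and $\zeta\sim N(0,\gamma)$. For small $\gamma$ we have $q\ge g/2$, and the Hermite expansion gives
$$
{\rm KL}(p\,\|\,q)\le2\int\frac{(p-q)^2}{g}=2\sum_{j\ge1}\frac{2^j}{j!}\{E(a\Delta)^j-E\zeta^j\}^2 .
$$
The first moments agree, and the second moments differ by at most $\delta\gamma$. For $j\ge3$ we have $|E(a\Delta)^j|\le a^32^{j-1}\tau$. Also $\sum_{j\ge3}2^j(E\zeta^j)^2/j!\le\sum_{l\ge2}(2\gamma)^{2l}$. Therefore
$$
{\rm KL}(p\,\|\,q)\le C\gamma^2(\delta^2+a^2),
$$
with a universal constant $C$.

Altering $\bar P$ to use the conditional laws of $Q$ in the padding rounds changes it by at most $P(N<n)$ in total variation. The chain rule and Pinsker's inequality, applied to the altered law, now give
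$$
{\rm TV}(\bar P,Q)\le\eta/2+C\{(h^2+1)(\delta^2+a^2)\}^{1/2}.
$$
This is at most $\eta$ when $a$ and $\delta$ are small enough. ∎

### S.3 Proofs of the Theorems and the Corollary

**Proof of Theorem 1.** Proposition 1 shows that (a) implies (b). The central limit theorem for $\widehat\rho_{\rm orc}$ is uniform over $|\rho|\le\bar\rho$, so (b) implies (c) and (d).

If (c) holds, Proposition 3(i) gives $K(\mathcal F_x)=K(\mathcal F_y)=0$. The same conclusion follows from (d) when the classes coincide. Proposition 2 then gives (a). ∎

**Proof of Theorem 2.** Sufficiency follows from Proposition 1. If the condition fails, Proposition 2 shows that one of the classes has $K=\infty$.

Suppose that some $\widetilde\rho$ were uniformly root-$n$ consistent. For some $h$, it would satisfy $P(|\widetilde\rho-\rho|\ge hn^{-1/2}/2)\le1/4$ for all $P\in\mathcal P_n$ and all large $n$. It would then distinguish the laws $\bar P$ and $Q$ of Proposition 3(ii) with total error at most $1/2$. This is impossible when $\eta=1/4$.

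The statement about tests follows from the same proposition with $\rho_1=0$, since $\eta$ is arbitrary. ∎

**Proof of Corollary 1.** For (i), apply Lemma S.2 to a $\delta$-net. This gives $R_n(\mathcal F)\le C\{n\delta^2+\log N_\infty(\delta)\}$. Take $\delta=an^{-1/4}$, let $n\to\infty$, and then let $a\downarrow0$. Theorem 1 applies.

For (ii), Theorem 1 gives $R_n=o(n^{1/2})$. Put the uniform prior on a $\delta$-separated set of $M$ functions. Observe (4) with independent $Z_t\sim\nu$ and $n=\lceil\delta^{-4}\rceil$. By Lemma S.1 and the Gaussian information bound used in Proposition 2, the data carry at most $R_n/(2\bar\sigma^2)$ nats about $f$.

Average the $n$ forecast functions of a minimax forecaster. The average has squared $L_2(\nu)$ risk at most $R_n/n=o(\delta^2)$. The nearest member of the separated set is therefore the true function with probability at least $1/2$, once $\delta$ is small. Fano's inequality yields $\log M\le R_n/\bar\sigma^2+2\log2=o(\delta^{-2})$, uniformly in $\nu$.

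For (iii), use the uniform prior on the stated functions. Take independent $Z_t\sim\nu$, use no side information, and display all $n=\lfloor c\delta^{-4}/(4C^2)\rfloor$ rounds. Here $c$ and $C$ are the constants in the statement. Every posterior variance is at most $C^2\delta^2$, so the total information is at most $c\delta^{-2}/4$.

By Fano's inequality, for small $\delta$ any estimate of $f$ is at $L_2(\nu)$ distance at least $\delta/2$ from $f$ with probability at least $1/2$. Applying this to the posterior mean gives $Ev_t\ge\delta^2/8$ for every $t$. Thus (S.5) holds.

Under both $\bar P$ and $Q$, the covariate $Z_t$ has law $\nu$ independently of the past. Moreover, $U_t$ is a function of $Z_t$ and the earlier observations, because $G_s$ is a linear combination of $X_s$ and $Y_s$. The proof of Lemma S.3 keeps the design fixed, so it applies within this submodel. Steps 2–6 in the proof of Proposition 3 complete the argument. ∎

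**Proof of Theorem 3.** For the first lower bound, take any finitely supported prior on $\mathcal F$ and generate the binary regression defining $R_n^\nu$. Set $X_t=Y_t=W_t$ and
$$
U_t=E\{f(Z_t)\mid Z_1,W_1,\dots,W_{t-1},Z_t\}.
$$
Given $f$, the data belong to the model with $m_x=m_y=f$, and the target is $\psi_f=n^{-1}\sum_t\{1-f(Z_t)^2\}$. The mixture over $f$ itself belongs to the model with $m_x=m_y=u$, and its target is $\psi_u=n^{-1}\sum_t(1-U_t^2)$.

For any estimator $\widetilde\psi$, twice its maximal risk is therefore at least
$$
E|\widetilde\psi-\psi_f|+E|\widetilde\psi-\psi_u|\ge E(\psi_u-\psi_f)=\frac1n\sum_tE\,{\rm var}\{f(Z_t)\mid Z_1,W_1,\dots,W_{t-1},Z_t\}.
$$
Taking the supremum over priors and using Lemma S.1 gives $\mathcal E_n\ge R_n^\nu/(2n)$.

For the second lower bound, take $U_t=0$ and $m_x=m_y=u$. Compare independent pairs of symmetric signs with correlations $0$ and $1/(2n^{1/2})$. Their joint laws have relative entropy at most $1/4$, so the two-point bound gives $\mathcal E_n\ge cn^{-1/2}$.

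For the upper bound, randomly round $X_t$ to a sign with conditional mean $X_t$. If $m_x=f\in\mathcal F$, the rounded data follow exactly the binary model defining $R_n^\nu$. Run a minimax forecaster on them.

Combine this forecaster with the forecast $U_t$ by exponential weights. Squared loss on $[-1,1]$ is exp-concave with parameter $1/8$. The combined forecast therefore has cumulative loss at most $8\log2<6$ above that of the better component (Cesa-Bianchi and Lugosi, 2006, Theorem 3.2). Taking expectations, in either case for $m_x$,
$$
\sum_tE(\widehat m_{xt}-m_{xt})^2\le R_n^\nu+6 .
$$
Do the same for $Y$.

The product $\widehat\epsilon_{xt}\widehat\epsilon_{yt}$ is bounded by 4. Its conditional mean is the conditional covariance plus $(\widehat m_{xt}-m_{xt})(\widehat m_{yt}-m_{yt})$. The martingale variance bound and the Cauchy–Schwarz inequality give
$$
E\Big|\frac1n\sum_t\widehat\epsilon_{xt}\widehat\epsilon_{yt}-\psi\Big|\le\frac{R_n^\nu+6}{n}+\frac4{n^{1/2}}\le\frac{R_n^\nu}{n}+\frac{10}{n^{1/2}} .\qquad ∎
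$$
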